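# Exact Stability Conditions for Multi-Period Electricity Markets with Ordered Heterogeneous Dynamic Assets

Claude

*Autonomous unpublished manuscript*

**Abstract.** When dynamic assets bid repeatedly into an electricity market, the clearing price couples their energy states and can make them oscillate. Zhao and Zhang derived a stability test for such a market from a decoupled approximation. We analyze the coupled market itself and show that their test is neither sufficient nor necessary. Our main result assumes an ordering of the assets, which holds in particular when no asset bids higher as its energy state rises. Under this assumption, the market is exponentially stable for all energy limits, power limits and price offsets if and only if the unconstrained linear market is. This can be checked in $O(m)$ operations for $m$ assets. The criterion survives feeder limits and a class of additional convex costs whenever the equilibrium is unique, as it always is for lossy assets. For ordered assets we also find the exact worst-case gain from base price to demand and, in the lossy case, the exact worst-case convergence rate. Finally, we show that the ordering is the weakest assumption on dissipation rates and bid signs under which the criterion holds.

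## I. Introduction

Local electricity markets let a coordinator steer many distributed energy resources (DERs) through prices [2]. The bid of a battery or thermal load depends on its stored energy, which in turn depends on earlier allocations. The market is therefore a feedback system. Price feedback can amplify volatility [3], and feeder limits can induce sustained oscillations in populations of switching loads [4].

Zhao and Zhang [1] modeled each DER as a scalar linear system with energy and power limits, and cleared the market by welfare maximization. For one DER, their condition is that the unconstrained closed loop be stable. For several DERs, their main theorem [1, Thm. 2] states a sufficient condition. Its proof, however, establishes contraction for a decoupled approximation of the clearing map. They left less conservative conditions and feeder limits as future work.

The closed loop is a one-step model predictive controller, and general results on such systems do not settle its stability. Multiplier methods give sufficient conditions for input-constrained quadratic programming feedback [5]. The closest later work we know is that of Hall et al. [6] on receding horizon games. It combines monotonicity and dissipativity into a sufficient linear matrix inequality, for stable plants without state constraints. Tatarenko and Bemporad [7] obtain global exponential stability by modifying the game with a filter. On the negative side, stability of one-step predictive control with a box constraint on the next state is undecidable in general [8]. Even second-order saturated loops can cycle when their linear part is stable [9], [10].

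This paper gives an exact answer for a large class of the markets in [1]. Let $a_i$ be the fraction of energy that DER $i$ retains per period, and let $r_i$ be the sensitivity of its marginal utility to its state. We call the DERs *ordered* if $a_i\le a_j$ whenever $r_i<0<r_j$. This covers the usual case in which all $r_i\le0$, with arbitrary $a_i$, and hence every simulation in [1]. Our results are the following.

1. For arbitrary DERs, a frequency condition guarantees convergence under energy, power and feeder limits. It gives exponential stability when the equilibrium is unique (Theorem 1).
2. For ordered DERs, the market of [1] is exponentially stable for all limits and offsets if and only if the unconstrained closed loop is (Theorem 2). The test has a closed form.
3. For stable ordered DERs, we determine the worst-case volatility gain and, if all $a_i<1$, the worst-case convergence rate (Theorem 3).
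4. For every unordered pattern of $a_i$ and signs of $r_i$ that permits linear stability, some linearly stable market has an orbit of period three (Theorem 4).

Without energy limits and with all $a_i<1$, Theorem 1 reduces to a passivity argument of the kind used in [5], [6]. The additional observation is that energy limits cost nothing in this argument. The DER dynamics themselves supply the factor $1-a_iz^{-1}$, which is a classical positivity-preserving multiplier [11], [12]. Polyhedral error bounds [13], [14] then handle boundary equilibria and lossless storage.

Section II sets up the model, Section III contains the results and proofs, and Section IV compares them with the test of [1]. Section V lists what remains open.

**Notation.** The norm $\|\cdot\|$ is Euclidean, and $\mathbf 1$ is the all-ones vector. We write $\varrho(K)$ for the spectral radius, and call $K$ *Schur* if $\varrho(K)<1$. The normal cone of a convex set $\mathcal X$ at $x$ is $N_{\mathcal X}(x)$. The letter $C$ denotes positive constants that may change between lines. They may depend on the market and on a chosen equilibrium, but not on time or on the trajectory.

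## II. Problem Formulation

We recall the model of [1], extend it to include network limits, and define stability.

### A. Market Structure

For $i=1,\dots,m$, the energy state $x_i$ and consumption $d_i$ of DER $i$ satisfy

$$x_i^+=a_ix_i+d_i,\qquad x_i,x_i^+\in\mathcal X_i=[\underline x_i,\bar x_i],\qquad d_i\in\mathcal D_i=[\underline d_i,\bar d_i],\tag{1}$$

where $a_i\in(0,1]$. The DER is *lossy* if $a_i<1$. As in [1], we assume

$$a_i\underline x_i+\bar d_i>\underline x_i,\qquad a_i\bar x_i+\underline d_i<\bar x_i.\tag{2}$$

This holds, for example, if $0\in\mathcal X_i$ and $\underline d_i<0<\bar d_i$.

The utility of DER $i$ is $-\frac12q_id_i^2+(r_ix_i+c_i)d_i$, with $q_i>0$ and $r_i,c_i\in\mathbb R$. Supplying $s=\mathbf 1^Td$ costs $\frac12\beta_1s^2+\beta_2s$, with $\beta_1\ge0$. Let $A,Q,R$ be the diagonal matrices with entries $a_i,q_i,r_i$. Put $\mathcal X=\prod_i\mathcal X_i$, $\mathcal D=\prod_i\mathcal D_i$, and

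$$\tilde Q=Q+\beta_1\mathbf 1\mathbf 1^T,\qquad \tilde c=c-\beta_2\mathbf 1 .$$

At state $x$, the coordinator selects the welfare-maximizing allocation

$$d^*(x)=\arg\min_{d\in\Omega(x)}\Big\{\tfrac12d^T\tilde Qd-d^T(Rx+\tilde c)+g(d)+h(d)\Big\},\qquad \Omega(x)=\mathcal P\cap(\mathcal X-Ax).\tag{3}$$

A *basic market* has $g=h=0$ and $\mathcal P=\mathcal D$. This is the model of [1], where (3) is the competitive equilibrium with price $\lambda=\beta_1s+\beta_2$ [1, Lemma 1].

In a *general market* we allow the following data.

- The function $g:\mathbb R^m\to\mathbb R$ is convex and differentiable, with $\nabla g$ Lipschitz on $\mathcal D$.
- The function $h$ is a maximum of finitely many affine functions.
- The set $\mathcal P\subseteq\mathcal D$ is a polytope that admits a steady state:

$$(I-A)y\in\mathcal P\quad\text{for some }y\in\mathcal X.\tag{4}$$

Thus $g$ and $h$ describe nonquadratic costs and block offers, and $\mathcal P$ describes feeder or line limits. Condition (4) is necessary for an equilibrium to exist. For $\mathcal P=\mathcal D$ it follows from (2), which makes the intervals $(1-a_i)\mathcal X_i$ and $\mathcal D_i$ intersect. So every basic market is a general market.

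### B. Market Stability

The closed loop is

$$x^+=T(x):=Ax+d^*(x),\qquad x\in\mathcal X.\tag{5}$$

From now on, an *equilibrium* means a fixed point of $T$. The market is *exponentially stable* with rate $\rho\in(0,1)$ if there are an equilibrium $x^\circ$ and a constant $M$ such that

$$\|x(k)-x^\circ\|\le M\rho^k\|x(0)-x^\circ\|\qquad\text{for all }x(0)\in\mathcal X,\ k\ge0 .$$

We call $(a,q,r,\beta_1)$ the *design* of the market. Like the conditions in [1], ours involve only the design. They therefore remain valid when limits or offsets change. With all constraints removed, a basic market is an affine system with matrix

$$K=A+\tilde Q^{-1}R .$$

Our question is when $\varrho(K)<1$ guarantees the stability of all markets with the given design.

## III. Stability Analysis

We first derive inequalities for the exact clearing map. They yield a sufficient condition for arbitrary designs, which we then show to be necessary for ordered designs.

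### A. Competitive Equilibrium

We use Hoffman's bound [13] in the following form. For each matrix $B$ there is $\kappa>0$ such that, for all $v$ and all $b$ for which $By\le b$ is solvable,

$$\operatorname{dist}\big(v,\{y:By\le b\}\big)\le\kappa\max_l\,(Bv-b)_l^+ .$$

Let $f=h$ on $\mathcal P$ and $f=+\infty$ elsewhere, and put $G(d)=\tilde c-\tilde Qd-\nabla g(d)$. The subdifferential sum rule holds for a finite convex function plus polyhedral convex functions whose domains intersect [15, Thm. 23.8]. Hence a point $d\in\Omega(x)$ equals $d^*(x)$ if and only if

$$Rx+G(d)\in\partial f(d)+N_{\mathcal X}(Ax+d).\tag{6}$$

**Lemma 1.** *In a general market, $T$ is a continuous map of $\mathcal X$ into itself and has a fixed point. If $x^\circ$ is any equilibrium, its allocation $d^\circ=(I-A)x^\circ$ belongs to $\Omega(x)$ for every $x\in\mathcal X$.*

*Proof.* Since $\mathcal X$ is a box and $0<a_i\le1$, we have $Ax+(I-A)y\in\mathcal X$ for all $x,y\in\mathcal X$. Taking $y$ from (4) shows that $\Omega(x)\neq\emptyset$. Taking $y=x^\circ$ proves the last claim.

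By Hoffman's bound, the compact set $\Omega(x)$ varies continuously with $x\in\mathcal X$ in the Hausdorff metric. The objective in (3) is continuous, and strictly convex in $d$. So $d^*$ is single-valued and continuous, and Brouwer's theorem gives a fixed point. ∎

### B. Closed-loop DER Dynamics

Fix an equilibrium $x^\circ$, and set $w=Rx^\circ+G(d^\circ)$. For $x\in\mathcal X$ and $d=d^*(x)$, write

$$e=x-x^\circ,\qquad u=d-d^\circ,\qquad e^+=Ae+u=T(x)-x^\circ,$$

$$\xi=\tilde Qu-Re+\nabla g(d)-\nabla g(d^\circ).$$

We also use the convex piecewise affine function

$$\psi(v)=h(d^\circ+v)-h(d^\circ)-w^Tv .$$

The next lemma describes the effect of the constraints over one period.

**Lemma 2.** *There are $\kappa>0$ and a function $L(e)=\sum_i|\nu_i||e_i|$ such that, for all $x\in\mathcal X$:*

*(a) $\psi(u)\ge L(e^+)-L(Ae)$;*

*(b) $u^T(\tilde Qu-Re)+\theta\psi(u)\le0$ whenever $\min\{1,\kappa\|\xi\|\}\le\theta\le1$;*

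*(c) $\psi(u)\le0$ whenever $\kappa\|\xi\|<1$.*

*Proof.* By (6), there is $\nu\in N_{\mathcal X}(x^\circ)$ with $w-\nu\in\partial f(d^\circ)$. Hence

$$\psi(u)\ge-\nu^Tu=-\nu^Te^++\nu^TAe .$$

Since $\mathcal X$ is a box, $\nu_ie_i\le0$ and $\nu_ie_i^+\le0$ for each $i$. This proves (a).

Let $\mathcal U=\Omega(x)-d^\circ$. It contains $u$, and it contains $0$ by Lemma 1. The smooth part of the objective in (3) has gradient $\xi-w$ at $d$. Optimality therefore gives

$$\xi^T(v-u)+\psi(v)-\psi(u)\ge0\qquad\text{for all }v\in\mathcal U.\tag{7}$$

The choice $v=0$ yields

$$\xi^Tu+\psi(u)\le0.\tag{8}$$

The sets $\{v\in\mathcal U:\psi(v)\le\alpha\}$ are described by linear inequalities whose matrix depends on neither $x$ nor $\alpha$. Let $\kappa$ be its Hoffman constant, with the rows for $\psi$ given by its affine pieces.

Monotonicity of $\nabla g$ gives $u^T(\tilde Qu-Re)\le\xi^Tu$. For (b) it thus suffices to show $\xi^Tu+\theta\psi(u)\le0$.

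Case 1: $\psi(u)\ge0$. The claim follows from (8) and $\theta\le1$.

Case 2: $\psi(u)<0$. Apply Hoffman's bound to the point $0$, with $\alpha=\psi(u)$. It gives $v\in\mathcal U$ with $\psi(v)\le\psi(u)$ and $\|v\|\le\kappa|\psi(u)|$. By (7),

$$\xi^Tu\le\xi^Tv\le\kappa\|\xi\|\,|\psi(u)| .$$

Together with (8), this gives $\xi^Tu\le\theta|\psi(u)|$, as required.

For (c), suppose that $\psi(u)>0$. Apply Hoffman's bound to the point $u$, with $\alpha=0$. It gives $v\in\mathcal U$ with $\psi(v)\le0$ and $\|v-u\|\le\kappa\psi(u)$. Then (7) implies $\psi(u)\le\kappa\|\xi\|\psi(u)$, so $\kappa\|\xi\|\ge1$. ∎

To treat lossless storage, we must bound $e$ by the residual

$$\delta=\|u\|+\|(I-A)e\| .$$

The following is an error bound of the type studied by Luo and Tseng [14].

**Lemma 3.** *If $x^\circ$ is the only equilibrium, then $\|e\|\le C\delta$ for all $x\in\mathcal X$.*

*Proof.* Since $\mathcal X$ is bounded, it suffices to consider $\|u\|$ below a fixed positive threshold. For small $\|u\|$, every affine piece of $h$ and every constraint of $\mathcal P$ that is active at $d$ is also active at $d^\circ$. Hence $\partial f(d)\subseteq\partial f(d^\circ)$.

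Let $F$ be the smallest face of $\mathcal X$ containing $x^+$, and let $N=N_{\mathcal X}(x^+)$. This cone depends only on $F$, and $N\subseteq N_{\mathcal X}(y)$ for all $y\in F$. Consider the conditions

$$y\in F,\qquad (I-A)y=d^\circ,\qquad Ry+G(d^\circ)\in\partial f(d^\circ)+N.\tag{9}$$

The last set is a polyhedron, so for each $F$ we can fix a finite system of linear inequalities in $y$ expressing (9). By (6), every solution is an equilibrium and thus equals $x^\circ$.

We have $\|x^+-x\|=\|u-(I-A)e\|\le\delta$ and $\|(I-A)x-d^\circ\|\le\delta$. Moreover, $Rx+G(d)\in\partial f(d^\circ)+N$, and $G$ is Lipschitz on $\mathcal D$. So $y=x^+$ violates the inequalities by at most $C\delta$.

If (9) is solvable, Hoffman's bound gives $\|e^+\|\le C\delta$, and hence $\|e\|\le C\delta$. Otherwise, the largest violation has a positive minimum on the compact set $\mathcal X$. Then $\delta$ is bounded away from zero, and again $\|e\|\le C\delta$. There are finitely many faces, so $C$ can be chosen uniformly. ∎

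We next sum the quadratic form of Lemma 2(b) over time. For $t\in[-1,1]$, define

$$H(t)=\tilde Q-\operatorname{diag}\big(r_i\,\eta(a_i,t)\big),\qquad \eta(a,t)=\begin{cases}\dfrac{t-a}{1-2at+a^2},&a<1,\\[2mm]-\dfrac12,&a=1.\end{cases}$$

For $a<1$, the number $\eta(a,\cos\omega)$ is the real part of $1/(\exp(\mathrm j\omega)-a)$. As $t$ runs from $-1$ to $1$, $\eta(a,t)$ increases from $-1/(1+a)$ to $1/(1-a)$. Our frequency condition is

$$r_i<0\ \text{ whenever }a_i=1,\qquad\text{and}\qquad H(t)\succ0\ \text{ for all }t\in[-1,1].\tag{F}$$

**Lemma 4.** *Assume (F). There are $\varepsilon,C>0$, depending only on the design, such that all sequences with $e(k+1)=Ae(k)+u(k)$ satisfy, for all $n\ge0$,*

$$\varepsilon\Big(\|e(n)\|^2+\sum_{k<n}\delta(k)^2\Big)\le C\|e(0)\|^2+J_n,\qquad J_n:=\sum_{k<n}u(k)^T\big(\tilde Qu(k)-Re(k)\big).$$

*Proof.* Replace $u(k)$ by zero for $k\ge n$, and let $\hat u$ be the Fourier transform of the resulting sequence. If $a_i<1$, then $e_i(k)-a_i^ke_i(0)$ has transform $\hat u_i/(\exp(\mathrm j\omega)-a_i)$. If $a_i=1$, then

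$$2\sum_{k<n}u_i(k)e_i(k)=e_i(n)^2-e_i(0)^2-\sum_{k<n}u_i(k)^2 .$$

Parseval's identity now gives

$$J_n=\frac1{2\pi}\int_{-\pi}^{\pi}\hat u^{\mathsf H}H(\cos\omega)\hat u\,d\omega+\sum_{i:a_i=1}\frac{|r_i|}2\big(e_i(n)^2-e_i(0)^2\big)-\sum_{i:a_i<1}r_ie_i(0)\sum_{k<n}a_i^ku_i(k).\tag{10}$$

Put $U=\sum_{k<n}\|u(k)\|^2$. By compactness, $H(t)\succeq2\varepsilon_0I$ for some $\varepsilon_0>0$ and all $t$. The last term of (10) has absolute value at most $C\|e(0)\|\sqrt U\le\varepsilon_0U+C\|e(0)\|^2$. Hence

$$\varepsilon_0U+\sum_{i:a_i=1}\frac{|r_i|}2e_i(n)^2\le C\|e(0)\|^2+J_n .$$

For $a_i<1$, Young's convolution inequality gives $\sum_{k\le n}e_i(k)^2\le C(e_i(0)^2+U)$. Only these coordinates enter $(I-A)e$, so the lemma follows. ∎

### C. Arbitrary DERs

**Theorem 1.** *Suppose the design satisfies (F). Then the following hold in every general market with this design.*

*(a) Every trajectory converges to an equilibrium, and all equilibria have the same allocation.*

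*(b) If the equilibrium is unique, the market is exponentially stable.*

*(c) The equilibrium is unique if all DERs are lossy. It is also unique if $h=0$ and $\mathcal P=\mathcal D$, and hence in every basic market.*

*Proof.* Fix any equilibrium $x^\circ$ and any trajectory. The number $S=\sup_k\|e(k)\|$ is finite because $\mathcal X$ is bounded. Since $\|u(k)\|\le2S$, we have $\|\xi(k)\|\le C_1S$, where $C_1$ does not depend on the trajectory.

Apply Lemma 2(b) at every step with the same $\theta=\min\{1,\kappa C_1S\}$. By Lemma 2(a) and $L(Ae)\le L(e)$,

$$J_n\le\theta\sum_{k<n}\big(L(e(k))-L(e(k+1))\big)\le\theta L(e(0))\le CS\|e(0)\| .$$

Lemma 4 and $\|e(0)\|\le S$ now give $S^2\le CS\|e(0)\|$. Using Lemma 4 once more, we obtain

$$\sup_k\|e(k)\|\le C\|e(0)\|,\qquad \sum_{k\ge0}\delta(k)^2\le C\|e(0)\|^2.\tag{11}$$

(a) By (11), $\|x(k+1)-x(k)\|\le\delta(k)\to0$. Since $T$ is continuous, any limit point $y$ of the trajectory is an equilibrium. Apply the first bound in (11) with $y$ as the reference equilibrium, starting at times when the trajectory is arbitrarily close to $y$. This shows that $x(k)\to y$. Applied to a constant trajectory, the second bound forces $u=0$. So every equilibrium has allocation $d^\circ$.

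(b) Let $W_n=\sum_{k\ge n}\|e(k)\|^2$. Lemma 3 and (11), started at time $n$, give $W_n\le C_2\|e(n)\|^2$ for some $C_2>1$. Therefore

$$W_{n+1}=W_n-\|e(n)\|^2\le(1-C_2^{-1})W_n ,$$

and $\|e(n)\|^2\le W_n\le C_2(1-C_2^{-1})^n\|e(0)\|^2$.

(c) Let $y$ be another equilibrium. By (a), $(I-A)(y-x^\circ)=0$, so the lossy coordinates agree. Now suppose that $h=0$, $\mathcal P=\mathcal D$ and $a_i=1$. By (2), $d_i^\circ=0$ is interior to $\mathcal D_i$. Thus (6) gives

$$r_iy_i+G_i(d^\circ)\in N_{\mathcal X_i}(y_i),\qquad r_ix_i^\circ+G_i(d^\circ)\in N_{\mathcal X_i}(x_i^\circ).$$

Monotonicity of the normal cone yields $r_i(y_i-x_i^\circ)^2\ge0$. Since $r_i<0$, we get $y_i=x_i^\circ$. ∎

One consequence is a test that each DER can carry out alone, without knowing the supply cost or the other bids.

**Corollary 1.** *The conclusions of Theorem 1 hold, for any $m$, any $\beta_1\ge0$ and any signs of the $r_i$, if*

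$$|a_i+r_i/q_i|<1\qquad\text{for all }i.\tag{12}$$

*Proof.* Condition (12) reads $-(1+a_i)q_i<r_i<(1-a_i)q_i$. It implies $r_i<0$ when $a_i=1$. By the range of $\eta$, it also implies $q_i-r_i\eta(a_i,t)>0$ for all $t$. Hence (F) holds. ∎

### D. Ordered DERs

Recall that a design is *ordered* if

$$a_i\le a_j\qquad\text{whenever }r_i<0<r_j .$$

This holds if all $r_i\le0$, if all $r_i\ge0$, or if all $a_i$ are equal. Define

$$Z(z)=\tilde Q-R(zI-A)^{-1},\qquad\text{so that}\qquad Z(z)(zI-A)=\tilde Q(zI-K).\tag{13}$$

Let $\mathcal Z=\{-1,1\}$ if all DERs are lossy, and let $\mathcal Z=\{-1\}$ otherwise. Then $H(z)=Z(z)$ for $z\in\mathcal Z$. The ordering reduces (F) to these points.

**Lemma 5.** *Suppose the design is ordered, and $r_i<0$ whenever $a_i=1$. For each $t\in[-1,1]$ there is a convex combination $\bar Z$ of the matrices $Z(z)$, $z\in\mathcal Z$, such that $H(t)\succeq\bar Z$.*

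*Proof.* Case 1: some $a_i=1$. Then $r_i<0$. If some $r_j$ were positive, the ordering would force $a_j=1$, contrary to the hypothesis. So all $r_j\le0$. Since $\eta$ is nondecreasing in $t$, we get $H(t)\succeq Z(-1)$.

Case 2: all $a_i<1$. For $a\in[0,1)$, direct calculation gives

$$\eta(a,t)=\frac{\tau(a)}{1-a}-\frac{1-\tau(a)}{1+a},\qquad \tau(a)=\frac{(1-a)^2(1+t)}{(1-a)^2(1+t)+(1+a)^2(1-t)}\in[0,1].$$

The function $\tau$ is nonincreasing in $a$. Let $a_0=\max\{a_i:r_i<0\}$, with $a_0=0$ if this set is empty. The matrix

$$H(t)-\tau(a_0)Z(1)-(1-\tau(a_0))Z(-1)$$

is diagonal, with entries $2r_i\big(\tau(a_0)-\tau(a_i)\big)/(1-a_i^2)$. These are nonnegative, because $a_i\le a_0$ when $r_i<0$ and $a_i\ge a_0$ when $r_i>0$. ∎

We can now prove the main result.

**Theorem 2.** *For an ordered design, the following are equivalent.*

*(i) Every basic market with this design is exponentially stable.*

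*(ii) The matrix $K=A+\tilde Q^{-1}R$ is Schur.*

*(iii) We have $r_i<0$ whenever $a_i=1$, and $Z(z)\succ0$ for $z\in\mathcal Z$.*

*(iv) Conclusions (a)–(c) of Theorem 1 hold in every general market with this design.*

*The implications (i)⇒(ii)⇒(iii) hold without the ordering.*

*Proof.* (i)⇒(ii). Take $\tilde c=0$ and $\mathcal X=\mathcal D=[-1,1]^m$. The origin is an equilibrium, and $T(x)=Kx$ in a neighborhood of it. If the market is exponentially stable with rate $\rho$, then trajectories starting close enough to the origin stay in this neighborhood. Hence $\|K^k\|\le M\rho^k$, and

$$\varrho(K)\le\rho<1.\tag{14}$$

(ii)⇒(iii). By (13), the symmetric matrix $Z(z)$ is nonsingular for real $|z|>1$ and for $z\in\mathcal Z$. It tends to $\tilde Q\succ0$ as $z\to\pm\infty$. By continuity of eigenvalues, it is positive definite at all these points.

Suppose that $a_i=1$. Then $Z_{ii}(z)=q_i+\beta_1-r_i/(z-1)>0$ for all $z>1$, so $r_i\le0$. If $r_i=0$, the $i$th coordinate vector would be an eigenvector of $K$ with eigenvalue $1$. Thus $r_i<0$.

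(iii)⇒(iv). Lemma 5 gives (F), so Theorem 1 applies.

(iv)⇒(i). This follows from conclusions (b) and (c). ∎

**Remark 1.** The proof of (14) applies to any basic market having an equilibrium at which no limit is active. For such a market with an ordered design, $\varrho(K)<1$ is necessary and sufficient for the exponential stability of that single market. If limits are active at the equilibrium, a particular market may be stable although $K$ is not Schur, as noted in [1, Remark 2].

Condition (iii) can be checked in $O(m)$ arithmetic operations.

**Corollary 2.** *For $z\in\mathcal Z$, put $\gamma_i=q_i-r_i/(z-a_i)$. Then $Z(z)\succ0$ if and only if either all $\gamma_i>0$, or exactly one index $j$ has $\gamma_j\le0$ and*

$$\gamma_j+\frac{\beta_1}{1+\beta_1\sum_{i\ne j}\gamma_i^{-1}}>0.\tag{15}$$

*In particular, suppose all $r_i\le0$, with $r_i<0$ when $a_i=1$. Then every basic market with this design is exponentially stable if and only if the numbers*

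$$\gamma_i=q_i-\frac{|r_i|}{1+a_i}$$

*pass this test.*

*Proof.* We have $Z(z)=\operatorname{diag}(\gamma_i)+\beta_1\mathbf 1\mathbf 1^T$, which is positive definite if all $\gamma_i>0$. If two of the $\gamma_i$ are nonpositive, the quadratic form is nonpositive on the difference of the two coordinate vectors. If only $\gamma_j$ is nonpositive, the block without index $j$ is positive definite. By the Sherman–Morrison formula, its Schur complement is the left side of (15).

If all $r_i\le0$, the design is ordered, and $Z(1)\succeq Z(-1)$ whenever $1\in\mathcal Z$. The last claim therefore follows from Theorem 2. ∎

**Remark 2.** When all $r_i<0$, the inequality $q_i-|r_i|/(1+a_i)>0$ is exactly (12). Price feedback can therefore compensate for at most one DER that violates (12), however steep the supply curve is.

The unconstrained system also determines worst-case performance. Put

$$\bar a=\max_ia_i,\qquad \rho_*=\max\{\bar a,\varrho(K)\},\qquad \Gamma=\max_{z\in\mathcal Z}\mathbf 1^TZ(z)^{-1}\mathbf 1 ,$$

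and write $\|p\|_n^2=\sum_{k<n}p(k)^2$ for a scalar sequence $p$.

**Theorem 3.** *Suppose the design is ordered and $K$ is Schur.*

*(a) Suppose all DERs are lossy. Every general market is exponentially stable with every rate $\rho\in(\rho_*,1)$. For each $\rho<\rho_*$, some basic market is not exponentially stable with rate $\rho$.*

*(b) In a general market with equilibrium allocation $d^\circ$, replace the base price by $\beta_2+p(k)$ in period $k$. Then the demand deviation $\sigma(k)=\mathbf 1^T(d(k)-d^\circ)$ satisfies*

$$\|\sigma\|_n\le\Gamma\|p\|_n+C,$$

*with $C$ independent of $n$, $p$ and $x(0)$. In some basic market, no smaller gain than $\Gamma$ has this property.*

*Proof.* (a) The market is exponentially stable with some rate by Theorem 2. In particular, $\|e^+\|\le C\|e\|$, and so $\|\xi\|\le C\|e\|$ on $\mathcal X$. Hence there is a ball around $x^\circ$ such that trajectories starting in it have $\kappa\|\xi(k)\|<1$ for all $k$. All trajectories enter this ball within a fixed number of steps, so it suffices to consider those that start there.

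Parts (a) and (c) of Lemma 2 give $L(e(k+1))\le\bar aL(e(k))$ and

$$0\le-\psi(u(k))\le L(e(k))\le C\bar a^k\|e(0)\| .$$

Part (b) of that lemma, with $\theta=\kappa\|\xi(k)\|$, then gives

$$u(k)^T\big(\tilde Qu(k)-Re(k)\big)\le C\bar a^k\|e(k)\|\,\|e(0)\|.\tag{16}$$

We now weight the signals exponentially, as in [16]. Fix $\rho\in(\rho_*,1)$. The design $(a/\rho,q,r/\rho,\beta_1)$ is ordered and lossy, and its matrix $K/\rho$ is Schur. By Theorem 2 and Lemma 5, it satisfies (F).

The sequences $\tilde e(k)=\rho^{-k}e(k)$ and $\tilde u(k)=\rho^{-k-1}u(k)$ satisfy $\tilde e(k+1)=(A/\rho)\tilde e(k)+\tilde u(k)$. Multiplying (16) by $\rho^{-2k-2}$ gives

$$\tilde u(k)^T\big(\tilde Q\tilde u(k)-(R/\rho)\tilde e(k)\big)\le C(\bar a/\rho)^k\|\tilde e(k)\|\,\|e(0)\| .$$

Let $S_n=\max_{k\le n}\|\tilde e(k)\|$. Since $\bar a<\rho$, Lemma 4 for the scaled design yields $S_n^2\le CS_n\|e(0)\|$. Thus $\|e(n)\|\le C\rho^n\|e(0)\|$.

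For the converse, (14) excludes rates below $\varrho(K)$. To exclude rates below $\bar a$, take $\mathcal D=[-1,1]^m$ and $\mathcal X=[-b,b]^m$ with $b>1/(1-\bar a)$. Then $\mathbf 1\in\Omega(x)$ for all $x\in\mathcal X$. Choose $\tilde c$ so large that $Rx+\tilde c-\tilde Q\mathbf 1\ge0$ componentwise on $\mathcal X$. By (6), $T(x)=Ax+\mathbf 1$. The equilibrium is interior to $\mathcal X$, so every valid rate is at least $\bar a$.

(b) The perturbation leaves $\Omega(x)$ and Lemma 2(a) unchanged. In (8), it replaces $\xi$ by $\xi+p(k)\mathbf 1$. Summing over time gives

$$J_n\le L(e(0))-\sum_{k<n}p(k)\sigma(k)\le C+\|p\|_n\|\sigma\|_n .$$

By the Cauchy–Schwarz inequality, $Z(z)\succeq\Gamma^{-1}\mathbf 1\mathbf 1^T$ for $z\in\mathcal Z$. By Lemma 5, the same bound holds for every $H(t)$. The last two terms of (10) are uniformly bounded, because $\mathcal X$ and $\mathcal D$ are bounded. Therefore

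$$\Gamma^{-1}\|\sigma\|_n^2\le C+\|p\|_n\|\sigma\|_n ,$$

which implies $\|\sigma\|_n\le\Gamma\|p\|_n+\sqrt{C\Gamma}$.

For sharpness, take the basic market used for (14), and let $z\in\mathcal Z$ attain $\Gamma$. For small $\epsilon>0$, put

$$p(k)=\epsilon z^k,\qquad d(k)=-p(k)Z(z)^{-1}\mathbf 1,\qquad x(k)=(zI-A)^{-1}d(k).$$

These sequences satisfy (1) with no limit active, and $\tilde Qd(k)-Rx(k)+p(k)\mathbf 1=0$. So they form a trajectory of the perturbed market. Along it, $\|\sigma\|_n=\Gamma\|p\|_n\to\infty$. ∎

### E. Unordered DERs

It remains to show that the ordering cannot be weakened. By the implication (ii)⇒(iii), a Schur matrix $K$ requires $r_i<0$ whenever $a_i=1$, so only such sign patterns matter. Period-three counterexamples for saturated loops go back to [9], and the use of a root of unity below follows the idea of [10]. What we add is a realization as a market for every unordered pattern.

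**Theorem 4.** *Let $a\in(0,1]^m$ and $s\in\{-1,0,1\}^m$, with $s_i=-1$ whenever $a_i=1$. Suppose that $s_i=-1$, $s_j=1$ and $a_i>a_j$ for some $i,j$. Then there is a basic market with this $a$, with $\operatorname{sign}r=s$ and with $\beta_1=1$, for which $K$ is Schur and (5) has an orbit of period three.*

*Proof.* Relabel the DERs so that $i=1$ and $j=2$.

Case 1: $m=2$. Choose $b\in(a_2,a_1)$ and put

$$\chi(z)=z^2+z+1+\epsilon\big[(1-a_1b)z-(a_1+b+a_1b)\big].$$

For small $\epsilon>0$, the roots of $\chi$ are nonreal and their product is less than one. So they lie in the open unit disk, and $\chi>0$ on $\mathbb R$. We have

$$\frac{\chi(z)}{(z-a_1)(z-b)}=1+\frac{\ell_1}{z-a_1}-\frac{\ell_2}{z-b},\qquad \ell_1=\frac{\chi(a_1)}{a_1-b}>0,\quad \ell_2=\frac{\chi(b)}{a_1-b}>0 .$$

Let $\mu=\sqrt{1+(b-a_2)/\ell_2}$ and $\alpha=\mu-\mu^{-1}>0$. Choose

$$q_1=q_2=\mu-1>0,\qquad r_1=-\alpha\ell_1<0,\qquad r_2=\mu(b-a_2)>0 .$$

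Then $Z_{12}=Z_{21}=1$. Using $(b-a_2)/\mu=\alpha\ell_2$, we find

$$Z_{22}(z)=\mu\frac{z-b}{z-a_2},\qquad Z_{11}(z)-\frac1{Z_{22}(z)}=\frac{\alpha\chi(z)}{(z-a_1)(z-b)}.\tag{17}$$

Since $\det\tilde Q=\mu\alpha$, equations (13) and (17) give $\det(zI-K)=\chi(z)$. Hence $K$ is Schur.

Let $\zeta=\exp(2\pi\mathrm j/3)$. From $1+\zeta+\zeta^2=0$ we get

$$\chi(\zeta)=\epsilon\zeta^{-1}(\zeta-a_1)(\zeta-b).$$

By (17), the vector $v=(2,\,-2/Z_{22}(\zeta))^T$ satisfies $Z(\zeta)v=(2\epsilon\alpha\zeta^{-1},0)^T$. Define

$$d(k)=\operatorname{Re}(\zeta^kv),\qquad x(k)=\operatorname{Re}\big(\zeta^k(\zeta I-A)^{-1}v\big),\qquad \tilde c=(-\epsilon\alpha,0)^T .$$

Then $x(k+1)=Ax(k)+d(k)$. For $k=0,1,2$, the consumption $d_1(k)$ equals $2,-1,-1$. At the same times, the gradient $\tilde Qd(k)-Rx(k)-\tilde c$ of the objective in (3) equals

$$(0,0)^T,\qquad(3\epsilon\alpha,0)^T,\qquad(0,0)^T .$$

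Take $\mathcal D_1=[-1,3]$. Let $\mathcal D_2,\mathcal X_1,\mathcal X_2$ be symmetric intervals large enough to contain these sequences. Then (2) holds. The only nonzero gradient entry is positive, and it occurs when $d_1$ is at its lower limit. So $d(k)=d^*(x(k))$ for all $k$. Since $d(k)$ is not constant, the orbit has period three.

Case 2: $m>2$. Keep the data of DERs 1 and 2. For $l\ge3$, choose $b_l$ with sign $s_l$ and $|a_l+b_l|<1$. This is possible by the assumption on $s$. Put $q_l=n$ and $r_l=nb_l$, where $n$ is large.

Dividing rows $3,\dots,m$ of both $\tilde Q$ and $R$ by $n$ does not change $\tilde Q^{-1}R$. It shows that, as $n\to\infty$, $K$ tends to a block upper triangular matrix. The diagonal blocks are the matrix $K$ of Case 1 and $\operatorname{diag}(a_l+b_l)$. Hence $K$ is Schur for large $n$.

For $l\ge3$, take $\mathcal X_l=[-1,0]$, $\mathcal D_l=[-1,1]$ and $\tilde c_l\ge\max_k(d_1(k)+d_2(k))$. Extend the orbit by $x_l=d_l=0$. The first two gradient entries are unchanged. The $l$th entry is $d_1+d_2-\tilde c_l\le0$, while $x_l^+$ is at its upper limit. So (6) holds along the extended orbit. ∎

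## IV. Numerical Examples

Theorem 2 of [1] asserts that a basic market is exponentially stable if

$$|a_i+\phi_ir_i|<1\ \text{ for all }i,\qquad \phi_i=\frac1{q_i}-\frac{\beta_1w_2}{2(1+\beta_1w_1)},\qquad w_l=\sum_iq_i^{-l}.\tag{18}$$

Here $w_l$ is defined as in [1, Lemma 4]. The statement of that theorem has an extra factor $\beta_1$ in $w_l$. Our first two examples have $\beta_1=1$, so they apply to either reading. All values below are exact.

### A. Two DERs

*Condition (18) is not sufficient.* Let $a_i=\frac12$, $q_i=1$, $r_i=-2$, $c_i=\beta_2=20$ and $\beta_1=1$. Take $\mathcal X=[-1,1]\times[-2,2]$ and $\mathcal D=[-3,3]^2$. Then $\phi_i=\frac23$ and $a_i+\phi_ir_i=-\frac56$, so (18) holds.

At $x=(1,-\frac32)$, consider $d=(-\frac32,\frac94)$. We have $Ax+d=-x$ and

$$Rx+G(d)=(-\tfrac54,0)\in N_{\mathcal X}(-x).$$

By (6), $T(x)=-x$, and by symmetry $T(-x)=x$. The price alternates forever between $20.75$ and $19.25$. Thus [1, Thm. 2] does not carry over from the approximation to the true market. Corollary 2 rejects this design, since $\gamma_1=\gamma_2=-\frac13$.

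*Condition (18) is not necessary.* Let $a=(1,1)$, $q=(1,10)$, $r=(-1,-1)$ and $\beta_1=1$. Then $a_2+\phi_2r_2=1+\frac{59}{420}$, so (18) fails. However, $\gamma=(\frac12,\frac{19}2)$, so every basic market with this design is exponentially stable.

### B. Multiple DERs

The population simulated in [1] has $m=100$, $a_i\in[0.9,0.95]$, $r_i=-2a_i$, $\beta_1=0.008$ and a common value $q_i=q$. Here

$$\gamma_i=q-\frac{2a_i}{1+a_i},\qquad \frac{18}{19}\le\frac{2a_i}{1+a_i}\le\frac{38}{39}.$$

If $q>38/39$, the market is exponentially stable, and it remains so under any feeder limits satisfying (4). If $q\le18/19$, then $K$ is not Schur, and no basic market with an equilibrium strictly inside its limits is exponentially stable. Yet (18) accepts $q=0.8$, for which $a_i+\phi_ir_i=-\frac78a_i$.

For the value $q=1.5$ used in [1], take any $\rho\in(\bar a,1)$. The scaled design in the proof of Theorem 3 has $\gamma_i=1.5-2a_i/(\rho+a_i)>0$, so $K/\rho$ is Schur. Hence $\varrho(K)\le\bar a$, and the worst-case convergence rate is $\rho_*=\bar a$.

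## V. Conclusions and Future Work

For ordered DERs, the unconstrained linear market decides whether the market of [1] is exponentially stable for all limits and offsets. The same criterion covers feeder limits and the convex costs of Section II. With lossless storage these extensions give convergence, and they give exponential stability whenever the equilibrium is unique. The worst-case volatility gain and, for lossy DERs, the worst-case rate are explicit.

For unordered designs we have the necessary condition $\varrho(K)<1$ and the sufficient condition (F). Theorem 4 shows that the former is not sufficient, and we do not determine the exact stability region in that case. Bids that look several periods ahead are also left open.
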